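\documentclass[onecolumn]{article}

\usepackage[a4paper, total={6in, 8.5in}]{geometry}
\usepackage{amsmath, amsfonts, amssymb, amsthm}

\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}
\newtheorem{lem}{Lemma}
\newtheorem{assum}{Assumption}
\newtheorem{prop}{Proposition}
\newtheorem{defn}{Definition}
\newtheorem{rem}{Remark}

\newcommand{\ba}{\mathbf{a}}\newcommand{\bb}{\mathbf{b}}\newcommand{\bc}{\mathbf{c}}
\newcommand{\be}{\mathbf{e}}\newcommand{\bff}{\mathbf{f}}\newcommand{\bF}{\mathbf{F}}
\newcommand{\bp}{\mathbf{p}}\newcommand{\bq}{\mathbf{q}}\newcommand{\bs}{\mathbf{s}}
\newcommand{\bu}{\mathbf{u}}\newcommand{\bv}{\mathbf{v}}\newcommand{\bw}{\mathbf{w}}
\newcommand{\bx}{\mathbf{x}}\newcommand{\by}{\mathbf{y}}\newcommand{\bz}{\mathbf{z}}
\newcommand{\R}{\mathbb{R}}\newcommand{\X}{\mathcal{X}}\newcommand{\E}{\mathcal{E}}
\newcommand{\T}{\mathcal{T}}\newcommand{\V}{\mathcal{V}}\newcommand{\Q}{\mathcal{Q}}
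\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\proj}{proj}

\title{\textbf{A universal toll mechanism}\\ \textbf{for constrained population games}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Primal-dual evolutionary dynamics lead a population to an equilibrium that satisfies given convex constraints. The known guarantees require a potential or contractive game and a particular kind of revision protocol, and the constraints may be violated along the way. In this paper we remove the three restrictions at once. We construct a single toll mechanism that observes only the population state and knows neither the payoffs nor the learning rule. In every Lipschitz population game, and under every positively correlated learning rule, it keeps a strictly feasible population feasible at all times and makes it converge to a generalized Nash equilibrium. The tolls are bounded and, on the strategies in use, they converge to Lagrange prices of the constraints. Pairwise comparison, excess payoff, imitative, and best response dynamics are all covered. In particular, each of them can be led to a Nash equilibrium of any unknown finite game with vanishing transfers. For contractive games and the standard rules, a variant converges at a polynomial rate whose exponent does not depend on the dimension. Three impossibility results explain the main features of the design.
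\end{abstract}

\section{Introduction}
Population games describe how large groups of players revise their strategies in response to payoffs \cite{sandholm2010}. A regulator can influence such players through tolls \cite{sandholm2002}, and a basic control problem is to make them respect shared constraints, such as road capacities. Martinez-Piazuelo, Quijano, and Ocampo-Martinez \cite{mqo2020} address this problem with a dual population whose state prices the constraints. For concave potential games and impartial pairwise comparison protocols, they prove that the constrained equilibria are asymptotically stable. They point to three further questions: whether the constraints can be satisfied along the whole trajectory, whether more general games can be treated, and whether other evolutionary dynamics can be allowed.

Each question has since received partial answers. The primal-dual approach extends to contractive games \cite{mqo2022a}, in line with the $\delta$-passivity theory of \cite{fox2013,park2019,arcak2021}, but feasibility remains asymptotic. Feasibility at all times has been obtained when the designer prescribes how the players behave, either through special protocols for capacity constraints \cite{barreiro2018,mqo2022b}, or through control barrier functions in strongly monotone games with affine constraints \cite{meng2026}. Counterclockwise dissipativity covers all Nash stationary and positively correlated rules, but a game has this property only if it is a potential game \cite{martins2024,jeng2026}. For general games, there are well-known obstructions to the convergence of unregulated dynamics \cite{hart2003,hofbauer2011}. Regulators that do not know the game have been studied as well. Adaptive gains steer the replicator dynamics in two-strategy matrix games \cite{zino2024}. Payments and signals allow a principal to learn a finite game from no-regret players and to steer their time-averaged play to a correlated equilibrium, possibly supported by payments \cite{zhang2025,yorulmaz2026}.

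The main contribution of this paper is a simultaneous answer to the three questions, with no structural assumption on the game (Theorem \ref{thm:main}). We construct one mechanism, depending only on the feasible region, that works for \emph{every} Lipschitz game and \emph{every} positively correlated learning rule. The constraints hold at all times, the state converges to a single generalized Nash equilibrium, and the limiting tolls on the strategies in use are the constraint prices sought in \cite{mqo2020}. The mechanism never observes a payoff, and it is given no bound on the payoffs, on their Lipschitz constant, or on the speed of the players. We know of no earlier mechanism with such a convergence guarantee, even without constraints. The key step is a reduction (Theorem \ref{thm:reduction}): by watching the state alone, the regulator can safely carry the population to any point and measure the payoffs there, with an accuracy that does not depend on the learning rule.

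The construction borrows several ideas. Trying increasingly cautious controllers until one succeeds comes from universal adaptive control \cite{martensson1985,fu1986}. Using feedback to locate equilibria of an unknown system is the principle of control-based continuation \cite{sieber2008}. That payments adjusted against the observed play reveal utilities is shown, for no-regret players and time averages, in \cite{zhang2025}. Our two planners rely on space-filling curve search \cite{strongin2000} and on iterative regularization \cite{bakushinskii1974}. The main new ingredient is a test that certifies a payoff measurement under an arbitrary unknown rule (Lemma \ref{lem:certificate}).

Section \ref{sec:model} states the model and the mechanism. Section \ref{sec:analysis} contains the analysis. Section \ref{sec:examples} uses three families of games to show what simpler mechanisms cannot do, and Section \ref{sec:conclusion} concludes.

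\section{Constrained population games and the proposed mechanism}
\label{sec:model}
Consider $P\geq1$ populations. Population $\ell$ has mass $m_\ell>0$ and a set $\mathcal{S}_\ell$ of at least two strategies, and these sets partition $\mathcal{S}=\{1,\dots,n\}$. The set of states is
\[
\Delta=\Big\{\bx\in\R^n_{\geq0}:\ \sum_{i\in\mathcal{S}_\ell}x_i=m_\ell\ \text{for all }\ell\Big\},
\]
and $\Delta^\circ=\Delta\cap\R^n_{>0}$. Let $D$ be the Euclidean diameter of $\Delta$, let $\T$ be its tangent space, of dimension $d=n-P$, and let $\Pi$ be the orthogonal projection onto $\T$. Balls, interiors, and boundaries are taken in the affine hull of $\Delta$. We write $[s]_+=\max\{s,0\}$.

A game is a fitness map $\bff:\Delta\to\R^n$, and $\bF=\Pi\bff$ records its payoff differences. Given a finite, possibly empty, set $\mathcal{C}$ of constraints, let
\[
\X=\{\bx\in\Delta: g_k(\bx)\leq0\ \forall k\in\mathcal{C}\},\qquad
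\X^\circ=\{\bx\in\Delta^\circ: g_k(\bx)<0\ \forall k\in\mathcal{C}\}.
\]

\begin{assum}\label{as:game}
The game $\bff$ is Lipschitz continuous. We denote by $L\geq1$ a Lipschitz constant of $\bF$ and by $B$ an upper bound on $\|\bF\|$.
\end{assum}

\begin{assum}\label{as:constraints}
Each $g_k:\R^n\to\R$ is convex and continuously differentiable, and $\X^\circ$ contains a point $\tilde\bx$.
\end{assum}

Under Assumption \ref{as:constraints}, $\X^\circ$ is the interior of $\X$.

\begin{defn}
The gap of a state is $\Gamma(\bx)=\max_{\by\in\X}\bF(\bx)^\top(\by-\bx)$. The set of (variational) generalized Nash equilibria is $\E=\{\bx\in\X:\Gamma(\bx)=0\}$.
\end{defn}

The gap is nonnegative on $\X$ and $(LD+B)$-Lipschitz on $\Delta$. The set $\E$ consists of the fixed points of $\bx\mapsto\proj_\X(\bx+\bF(\bx))$, so it is nonempty by Brouwer's theorem. For a concave potential game, it is the set of constrained maximizers considered in \cite{mqo2020}.

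The regulator charges a toll $u_i(t)$ on each strategy $i$, where $\bu(t)\in\T$ and negative tolls are subsidies. The players respond to the net payoffs:
\begin{equation}\label{eq:edm}
\dot\bx(t)\in\V\big(\bx(t),\bp(t)\big),\qquad \bp(t)=\bF(\bx(t))-\bu(t).
\end{equation}
Solutions are locally absolutely continuous and satisfy (\ref{eq:edm}) almost everywhere. They need not be unique, and our results apply to all of them.

\begin{assum}[Positive correlation]\label{as:rule}
The learning rule $\V:\Delta^\circ\times\T\rightrightarrows\T$ is upper semicontinuous with nonempty compact convex values, and $\bp^\top\bv>0$ whenever $\bv\in\V(\bx,\bp)$ and $\bp\neq\mathbf{0}$.
\end{assum}

\begin{rem}
Assumption \ref{as:rule} holds for pairwise comparison dynamics, impartial or not, and for excess payoff, imitative, projection, and best response dynamics \cite{sandholm2010}. It holds for all the well-behaved rules of \cite{martins2024,jeng2026}. Any dependence on the payoff level $\bff(\bx)-\bF(\bx)$ can be absorbed into the dependence on $\bx$. The assumption is also preserved by taking the convex hull of finitely many rules, so the population may switch among rules in an arbitrary, history-dependent way.
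\end{rem}

\noindent\textbf{Standing Assumption.} \textit{Assumptions \ref{as:game}--\ref{as:rule} hold and $\bx(0)\in\Delta^\circ$.}

\medskip
A \emph{mechanism} determines $\bu(t)$ from the trajectory of $\bx$ on $[0,t]$. It may depend on $\Delta$, $\X$, and $\tilde\bx$, but not on $\bff$, $L$, $B$, or $\V$. Ours always uses a toll of the form
\begin{equation}\label{eq:tether}
\bu(t)=\ba+K\big(\bx(t)-\by(t)\big),
\end{equation}
which tethers the population to a reference state $\by(t)$. The \emph{base toll} $\ba\in\T$ is the regulator's estimate of $\bF$. It is initially $\mathbf{0}$ and changes only as specified below.

\paragraph{Stages.}
Time is divided into stages. A stage that starts at the state $\bx_0$ has a target $\bb$, a tolerance $\eta\in(0,1]$, and a radius $r\in(0,1]$. Fix an orthonormal basis $\be_1,\dots,\be_d$ of $\T$ and set $\kappa=1/(4\sqrt d)$. The stage consists of attempts $j=1,2,\dots$, with parameters
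\[
\rho_j=\frac{r}{j(j+1)},\qquad h_j=\frac{\rho_j}{j},\qquad K_j=\frac{j^2}{\rho_j}.
\]
Note that $\sum_j\rho_j=r$ and $K_jh_j=j$. Attempt $j$ applies (\ref{eq:tether}) with $K=K_j$, in two phases.
\begin{enumerate}
\item \emph{Test.} Let $\bz$ be the current state. The reference waits at $\bz$ for a time $h_j$, and the toll at the end of the wait is recorded as $\hat\bu$. The reference then travels the $2d$ legs
\[
\bz\to\bz+\tfrac{\eta}{K_j}\be_1\to\bz\to\cdots\to\bz+\tfrac{\eta}{K_j}\be_d\to\bz,
\]
each at constant speed in time $h_j$. The test \emph{fails}, and the attempt ends, as soon as the arc length of $\bx$ since the start of the test reaches $\rho_j$, or $\|\bu-\hat\bu\|$ reaches $\kappa\eta$ during the legs. Otherwise the test \emph{passes}, and at its end $\ba$ is replaced by $\hat\bu$.
\item \emph{Move.} After a passed test, let $\bw$ be the current state. The reference travels from $\bw$ to $\bb$ at constant velocity in time $j$. The move is \emph{interrupted}, and the attempt ends, as soon as $\|\bu-\ba\|$ reaches $\eta$.
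\end{enumerate}
The stage ends after the first attempt that starts with $\|\bz-\bb\|\leq r$, passes its test, and completes its move without interruption.

\paragraph{Planners.}
Before stage $N=1,2,\dots$, a planner names a candidate $\bc_N\in\X$. With $\varepsilon_N=N^{-1/2}$, the stage uses
\begin{equation}\label{eq:data}
\begin{gathered}
\bb_N=(1-\varepsilon_N)\bc_N+\varepsilon_N\tilde\bx\in\X^\circ,\qquad \eta_N=\varepsilon_N,\\
r_N=\min\big\{\varepsilon_N,\ \tfrac13\dist(\bb_N,\partial\X),\ \tfrac13\dist(\bx_0,\partial\Omega)\big\},
\end{gathered}
\end{equation}
where $\Omega=\X$ if the starting state $\bx_0$ lies in $\X^\circ$, and $\Omega=\Delta$ otherwise. Let $T_N$ be the time at which stage $N$ ends, and let $\ba_N$ be the base toll at that time. The planner may use $\ba_1,\dots,\ba_N$ to choose $\bc_{N+1}$.

A $d$-dimensional cube is the image of $[0,1]$ under a curve that is H\"older continuous with exponent $1/d$ \cite{milne1980}. Take a cube containing $\X$, traverse this curve back and forth, and project onto $\X$. This gives a periodic, surjective, $1/d$-H\"older map $\varphi:\R\to\X$. The \emph{universal planner} starts from $\theta_1=0$ and sets
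\begin{equation}\label{eq:search}
\bc_N=\varphi(\theta_N),\qquad
\theta_{N+1}=\theta_N+\frac1N\Big[\max_{\by\in\X}\ba_N^\top(\by-\bc_N)-N^{-1/4}\Big]_+^d .
\end{equation}
For contractive games we also consider the \emph{regularized planner}
\begin{equation}\label{eq:reg}
\bc_1=\tilde\bx,\qquad
\bc_{N+1}=\proj_\X\Big(\bc_N+N^{-1/2}\big(\ba_N-N^{-1/4}(\bc_N-\tilde\bx)\big)\Big).
\end{equation}

\begin{rem}
A population that hardly moves may be nearly indifferent, or it may just be slow. The test separates the two cases. If the toll stays almost constant, then the state has followed the reference in all $2d$ directions. Positive correlation allows this only if the net payoff is small.
\end{rem}

\section{Analysis of the proposed mechanism}
\label{sec:analysis}
We first show that the state stays feasible. We then show that each stage ends and returns an accurate measurement. Finally, we prove convergence.

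\subsection{Invariance analysis}
For a given stage, let $\Q$ be the closed $2r$-neighborhood of the segment $[\bx_0,\bb]$.

\begin{lem}\label{lem:confine}
Throughout a stage, $\bx(t)\in\Q$. During the move of attempt $j$, $\|\bx(t)-\by(t)\|\leq\rho_j$.
\end{lem}
\begin{proof}
During a move, $\|\bx-\by\|=\|\bu-\ba\|/K_j\leq\eta/K_j\leq\rho_j$. The distance to $[\bx_0,\bb]$ is convex and vanishes at $\bb$, so no point of $[\bw,\bb]$ is farther from that segment than $\bw$. Hence the move increases the distance from the state to the segment by at most $\rho_j$. So does the test, because of its bound on arc length. The claim follows from $\sum_j2\rho_j=2r$.
\end{proof}

\begin{prop}\label{prop:invariance}
In every stage, $\Q$ is a compact subset of $\Delta^\circ$. If the stage starts in $\X^\circ$, then $\Q\subset\X^\circ$. If stage $N$ ends, then $\|\bx(T_N)-\bb_N\|\leq r_N$ and $\bx(T_N)\in\X^\circ$.
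\end{prop}
\begin{proof}
By (\ref{eq:data}), the convex set $\Omega$ contains the balls of radius $3r$ around $\bx_0$ and $\bb$, and hence around every point of $[\bx_0,\bb]$. Thus $\Q$ lies in $\Omega$ at distance at least $r$ from $\partial\Omega$. A stage ends with $\by=\bb$, so the last claim follows from Lemma \ref{lem:confine} and (\ref{eq:data}).
\end{proof}

\begin{rem}\label{rem:existence}
Within a phase, (\ref{eq:edm})--(\ref{eq:tether}) is an upper semicontinuous differential inclusion with nonempty compact convex values, and its state stays in the compact set $\Q\subset\Delta^\circ$. Therefore solutions exist, and each one extends to the end of the phase \cite[Chapter 2]{aubin1984}.
\end{rem}

\subsection{Lyapunov analysis of a stage}
The graph of $\V$ over a compact set is compact. Hence, given $\Q$ and $0<\delta<R$, there are constants $C,\gamma>0$ such that, for all $\bx\in\Q$ and $\bv\in\V(\bx,\bp)$,
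\begin{equation}\label{eq:constants}
\|\bv\|\leq C\ \text{ if }\|\bp\|\leq R,\qquad
\bp^\top\bv\geq\gamma\ \text{ if }\delta\leq\|\bp\|\leq R.
\end{equation}
These constants appear only in the analysis. Our Lyapunov function is $\|\bp\|^2$.

\begin{lem}\label{lem:lyapunov}
Consider a phase with gain $K$ that starts at time $t_0$, and a time $t$ in that phase.
\begin{enumerate}
\item[(a)] It holds that $\|\bp(t)\|\leq\|\bp(t_0)\|+K\int_{t_0}^t\|\dot\by\|+L\int_{t_0}^t\|\dot\bx\|$.
\item[(b)] Suppose that (\ref{eq:constants}) holds, $\|\bp(t_0)\|<R$, $\|\dot\by\|\leq\sigma$, and $R(\sigma+LC/K)\leq\gamma/2$. Then
\[
\|\bp(t)\|^2\leq\max\big\{\delta^2,\ \|\bp(t_0)\|^2-K\gamma(t-t_0)\big\}.
\]
\end{enumerate}
\end{lem}
\begin{proof}
The function $\bp=\bF(\bx)-\ba-K(\bx-\by)$ is absolutely continuous within the phase, and $\|\frac{d}{dt}\bF(\bx)\|\leq L\|\dot\bx\|$ almost everywhere. Thus
\[
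\tfrac12\tfrac{d}{dt}\|\bp\|^2\leq-K\bp^\top\dot\bx+\big(K\|\dot\by\|+L\|\dot\bx\|\big)\|\bp\|.
\]
Since $\bp^\top\dot\bx\geq0$, this gives (a). Under the hypotheses of (b), it gives $\frac{d}{dt}\|\bp\|^2\leq-K\gamma$ at almost every time at which $\delta\leq\|\bp\|\leq R$. So $\|\bp\|$ never reaches $R$, its square decreases at rate at least $K\gamma$ while $\|\bp\|>\delta$, and it cannot cross $\delta$ from below.
\end{proof}

The next lemma is the key to the paper. Its bound does not involve $C$ or $\gamma$, so a passed test can be trusted whatever the rule is and however close the state is to the boundary. Set $\Lambda=5\sqrt d\,L$.

\begin{lem}\label{lem:certificate}
If the test of attempt $j$ passes, then $\|\hat\bu-\bF(\bx)\|\leq\eta+\Lambda\rho_j$ for every state $\bx$ visited during that test.
\end{lem}
\begin{proof}
We drop the index $j$. Let $\hat\bx$ be the state at the end of the wait, and put $\bq=\bF(\hat\bx)-\hat\bu$ and $\bs(t)=\bu(t)-\hat\bu$. During the legs,
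\[
\bs=K(\bx-\hat\bx)-K(\by-\bz),\qquad \|\bs\|\leq\kappa\eta,\qquad \|\by-\bz\|\leq\eta/K.
\]
In particular, $\|\bx-\hat\bx\|\leq2\eta/K$. The directions of the legs are $\pm\be_1,\dots,\pm\be_d$, and $\bq\in\T$. Hence some leg has a direction $\be$ with $\bq^\top\be\leq-\|\bq\|/\sqrt d=-4\kappa\|\bq\|$. On this leg,
\[
K\dot\bx=\frac{\eta}{h}\be+\dot\bs,\qquad \bp=\big(\bF(\bx)-\bF(\hat\bx)\big)+(\bq-\bs).
\]
Integrating $K\bp^\top\dot\bx\geq0$ over the leg yields
\[
0\leq K\int\big(\bF(\bx)-\bF(\hat\bx)\big)^\top\dot\bx+\frac{\eta}{h}\int(\bq-\bs)^\top\be+\int(\bq-\bs)^\top\dot\bs .
\]
The first term is at most $2L\eta\rho$, since the arc length of $\bx$ is at most $\rho$. The second is at most $-4\kappa\eta\|\bq\|+\kappa\eta^2$. The third is the increment of $\bq^\top\bs-\frac12\|\bs\|^2$, so it is at most $2\kappa\eta\|\bq\|+\frac12\kappa^2\eta^2$. Therefore
\[
2\kappa\|\bq\|\leq2L\rho+\kappa\eta+\tfrac12\kappa^2\eta,
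\]
which gives $\|\bq\|\leq\eta+4\sqrt d\,L\rho$. Every state of the test lies within $\rho$ of $\hat\bx$, and the claim follows.
\end{proof}

\begin{lem}\label{lem:bound}
Let a stage start at $\bx_0$ with base toll $\ba_0$, and let $\omega=\max\{\|\ba_0-\bF(\bx_0)\|,\ \eta+\Lambda r\}$. Throughout the stage,
\[
\|\bp(t)\|\leq R_0:=\omega+L\big(\|\bx_0-\bb\|+5r\big)+2d\eta .
\]
\end{lem}
\begin{proof}
By Lemma \ref{lem:certificate}, the base toll is always within $\omega$ of the value of $\bF$ at some point of $\Q$. So $\|\bF(\bx)-\ba\|\leq\omega+L(\|\bx_0-\bb\|+4r)$ for all $\bx\in\Q$. A test starts with $\bp=\bF(\bz)-\ba$, and by Lemma \ref{lem:lyapunov}(a) it increases $\|\bp\|$ by at most $2d\eta+Lr$. During a move, $\|\bp\|\leq\|\bF(\bx)-\ba\|+\eta$.
\end{proof}

\begin{lem}\label{lem:termination}
Let $R>R_0$ and $\delta=\kappa\eta/3$, let $C$ and $\gamma$ satisfy (\ref{eq:constants}), and set
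\[
J=\max\Big\{(2d+1)C+1,\ \frac{R^2}{\gamma},\ \frac{2R(1+D+LC)}{\gamma},\ \frac{\Lambda}{\delta}\Big\},\qquad
\bar J=J+\frac{2LD}{\eta}+2 .
\]
The stage ends after at most $\bar J$ attempts. Its duration lies between $1$ and $\bar J^2+2d+1$.
\end{lem}
\begin{proof}
Consider an attempt $j\geq J$. The reference has speed at most $(1+D)/j$, and $K_j\geq j$. Together with Lemma \ref{lem:bound}, this shows that Lemma \ref{lem:lyapunov}(b) applies in both phases. Moreover, $\delta\leq\eta/12$ and $L\rho_j\leq\delta/5$.

(The test passes.) The arc length of $\bx$ during the test is at most $(2d+1)h_jC<\rho_j$. Since $K_jh_j\gamma=j\gamma\geq R^2$, we have $\|\bp\|\leq\delta$ from the end of the wait onward. As $\bu=\bF(\bx)-\bp$, during the legs we get $\|\bu-\hat\bu\|\leq2\delta+L\rho_j<\kappa\eta$.

(An interrupted move makes progress.) The move starts with $\|\bp\|=\|\bF(\bw)-\hat\bu\|\leq\delta+L\rho_j\leq2\delta$. Hence $\|\bp\|\leq2\delta$ during the whole move, and
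\[
\|\bu-\ba\|\leq\|\bp\|+\|\bF(\bx)-\bF(\bw)\|+\|\bF(\bw)-\ba\|\leq\frac{\eta}{3}+L\|\bx-\bw\| .
\]
At an interruption we therefore have $\|\bx-\bw\|\geq2\eta/(3L)$. Since $\by\in[\bw,\bb]$, $\|\bx-\by\|\leq\rho_j$, and $\|\bw-\bz\|\leq\rho_j$, at that instant
\begin{equation}\label{eq:progress}
\|\bx-\bb\|\leq\|\bz-\bb\|+3\rho_j-\frac{2\eta}{3L}\leq\|\bz-\bb\|-\frac{\eta}{2L}.
\end{equation}

(The stage ends.) By (\ref{eq:progress}), at most $2LD/\eta$ consecutive attempts with $j\geq J$ are interrupted. After an uninterrupted one, the state is within $\rho_j\leq\min\{r,\eta/(60L)\}$ of $\bb$. If the stage has not ended yet, then (\ref{eq:progress}) rules out an interruption of the next attempt, which ends the stage.

Finally, attempt $j$ lasts at most $j+(2d+1)h_j$, we have $\sum_jh_j\leq1$, and the last move lasts at least one unit of time.
\end{proof}

These lemmas show that the regulator can run any algorithm that uses approximate payoff evaluations, while the population follows the iterates.

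\begin{thm}\label{thm:reduction}
There is a constant $M$, depending only on $d$, $D$, and $L$, for which the following holds under any planner. Every maximal solution is defined on $[0,\infty)$, every $T_N$ is finite, $T_N\geq N$, and:
\begin{enumerate}
\item[(i)] $\bx(t)\in\X^\circ$ for all $t\geq T_1$, and for all $t\geq0$ if $\bx(0)\in\X^\circ$;
\item[(ii)] $\|\ba_N-\bF(\bc_N)\|\leq M\varepsilon_N$ for all $N$;
\item[(iii)] $\|\bx(t)-\bc_N\|+\|\bu(t)-\bF(\bx(t))\|\leq M\big(\|\bc_N-\bc_{N-1}\|+\varepsilon_{N-1}\big)$ during each stage $N\geq2$;
\item[(iv)] $\|\bu(t)\|\leq2B+M$ for all $t\geq0$.
\end{enumerate}
\end{thm}
\begin{proof}
The claims on existence and on $T_N$ follow from Remark \ref{rem:existence} and Lemma \ref{lem:termination}, and (i) follows from Proposition \ref{prop:invariance}. In the rest of the proof, implied constants depend only on $d$, $D$, and $L$.

The last test of stage $N$ starts within $r_N\leq\varepsilon_N$ of $\bb_N$, and $\|\bb_N-\bc_N\|\leq D\varepsilon_N$. So Lemma \ref{lem:certificate} gives (ii). Also, $\|\bx(T_N)-\bc_N\|\leq(1+D)\varepsilon_N$. Consequently, a stage $N\geq2$ has
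\[
\omega=O(\varepsilon_{N-1}),\qquad \|\bx_0-\bb_N\|\leq\|\bc_N-\bc_{N-1}\|+O(\varepsilon_{N-1}),
\]
and (iii) follows from Lemmas \ref{lem:confine} and \ref{lem:bound}. The first stage has $\omega\leq B+O(1)$. Thus $R_0\leq B+O(1)$ in every stage, which gives (iv).
\end{proof}

\subsection{Convergence analysis}
We can now prove the main result.

\begin{thm}\label{thm:main}
Consider the mechanism with the universal planner (\ref{eq:search}). For every game satisfying Assumption \ref{as:game}, every rule satisfying Assumption \ref{as:rule}, and every $\bx(0)\in\Delta^\circ$, each maximal solution is defined on $[0,\infty)$ and has the following properties.
\begin{enumerate}
\item[(i)] If $\bx(0)\in\X^\circ$, then $g_k(\bx(t))<0$ for all $k\in\mathcal{C}$ and all $t\geq0$. Otherwise, this holds from a finite time onward.
\item[(ii)] The state $\bx(t)$ converges to a point $\bx^*\in\E$.
\item[(iii)] The tolls satisfy $\|\bu(t)\|\leq2B+M$ and converge. There are multipliers $\mu_k^*\geq0$ with $\mu_k^*g_k(\bx^*)=0$, and constants $\lambda_\ell$, such that
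\begin{equation}\label{eq:prices}
\lim_{t\to\infty}u_i(t)=\lambda_\ell+\sum_{k\in\mathcal{C}}\mu_k^*\frac{\partial g_k(\bx^*)}{\partial x_i}
\qquad\text{for all }i\in\mathcal{S}_\ell\text{ with }x_i^*>0 .
\end{equation}
\end{enumerate}
\end{thm}
\begin{proof}
Global existence, (i), and the bound in (iii) are part of Theorem \ref{thm:reduction}.

By Theorem \ref{thm:reduction}(ii), the maximum in (\ref{eq:search}) differs from $\Gamma(\bc_N)$ by at most $MDN^{-1/2}$. Let $A$ be a H\"older constant of $\Gamma\circ\varphi$ for the exponent $1/d$, and fix an integer $N_0\geq\max\{(MD)^4,A^d\}$. For $N\geq N_0$,
\begin{equation}\label{eq:increments}
\frac1N\big[\Gamma(\bc_N)-2N^{-1/4}\big]_+^d\ \leq\ \theta_{N+1}-\theta_N\ \leq\ \frac1N\Gamma(\bc_N)^d .
\end{equation}
Since $\E\neq\emptyset$ and $\varphi$ is periodic and surjective, there is $\bar\theta\geq\theta_{N_0}$ with $\Gamma(\varphi(\bar\theta))=0$. If $N\geq N_0$ and $\theta_N\leq\bar\theta$, then $\Gamma(\bc_N)^d\leq A^d(\bar\theta-\theta_N)$, so (\ref{eq:increments}) gives $\theta_{N+1}\leq\bar\theta$. The nondecreasing sequence $\theta_N$ is therefore bounded, and $\bc_N=\varphi(\theta_N)$ converges to some $\bx^*\in\X$.

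If $\Gamma(\bx^*)>0$, the lower bound in (\ref{eq:increments}) and the divergence of $\sum1/N$ would give $\theta_N\to\infty$. Hence $\bx^*\in\E$. Theorem \ref{thm:reduction}(iii) now yields $\bx(t)\to\bx^*$ and $\bu(t)\to\bF(\bx^*)$.

The point $\bx^*$ maximizes $\by\mapsto\bF(\bx^*)^\top\by$ over $\X$, and Slater's condition holds. The Karush--Kuhn--Tucker conditions provide $\mu_k^*\geq0$ and $\lambda_\ell$ such that $\mu_k^*g_k(\bx^*)=0$ and $F_i(\bx^*)$ equals the right-hand side of (\ref{eq:prices}) whenever $x_i^*>0$.
\end{proof}

\begin{rem}
The constant $\lambda_\ell$ does not affect payoff differences. Thus the strategies in use end up paying exactly the constraint prices of the primal-dual game in \cite{mqo2020}. No bound on the multipliers, such as the mass of the dual population, has to be supplied.
\end{rem}

\begin{cor}
Let $\mathcal{C}=\emptyset$, and let $\bar u_\ell=m_\ell^{-1}\sum_{i\in\mathcal{S}_\ell}x_iu_i$ be the mean toll in population $\ell$. In every Lipschitz population game, and in particular in every finite normal form game, the mechanism of Theorem \ref{thm:main} makes every rule satisfying Assumption \ref{as:rule} converge to a Nash equilibrium. The net transfers vanish:
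\[
\sum_{\ell}\sum_{i\in\mathcal{S}_\ell}x_i(t)\,\big|u_i(t)-\bar u_\ell(t)\big|\longrightarrow0 .
\]
\end{cor}
\begin{proof}
Here $\E$ is the set of Nash equilibria. The tolls are bounded, and by (\ref{eq:prices}) each $i\in\mathcal{S}_\ell$ satisfies $x_i(t)\to0$ or $u_i(t)\to\lambda_\ell$. Hence $\bar u_\ell\to\lambda_\ell$, and every term of the sum tends to zero.
\end{proof}

The universal planner is an exhaustive search, and we claim no rate for it. No search is needed if the game is contractive, that is, if $(\bF(\bx)-\bF(\by))^\top(\bx-\by)\leq0$ for all $\bx,\by\in\Delta$. To obtain a rate in time, we quantify positive correlation. We say that a rule has \emph{order} $\nu\geq1$ if for each $R$ there are $C_R,c_R>0$ such that
\[
\|\bv\|\leq C_R,\qquad \bp^\top\bv\geq c_R\big(\|\bp\|\min_ix_i\big)^\nu
\]
for all $\bx\in\Delta^\circ$, $\|\bp\|\leq R$, and $\bv\in\V(\bx,\bp)$.

\begin{thm}\label{thm:contractive}
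Let the game be contractive, and use the regularized planner (\ref{eq:reg}). Then all conclusions of Theorem \ref{thm:main} hold, and $\bx^*$ is the point of $\E$ nearest to $\tilde\bx$. If the rule has order $\nu$, then
\[
\Gamma(\bx(t))=O\big(t^{-1/(8\nu+4)}\big),
\]
with a constant that depends on the game only through $L$ and $B$.
\end{thm}
\begin{proof}
The first part is the usual analysis of iterative regularization \cite{bakushinskii1974}, with evaluation errors. Let $\alpha_N=N^{-1/2}$, $\beta_N=N^{-1/4}$, and $\bF_N(\bx)=\bF(\bx)-\beta_N(\bx-\tilde\bx)$. By Brouwer's theorem there is $\bw_N\in\X$ with
\begin{equation}\label{eq:vi}
\bF_N(\bw_N)^\top(\by-\bw_N)\leq0\qquad\text{for all }\by\in\X .
\end{equation}
In particular, $\Gamma(\bw_N)\leq\beta_ND^2$. For $\by\in\E$, contractivity gives $\bF(\bw_N)^\top(\by-\bw_N)\geq0$, and so $(\bw_N-\tilde\bx)^\top(\by-\bw_N)\geq0$. Any limit point $\bx^*$ of $\bw_N$ thus lies in $\E$ and satisfies $\|\by-\tilde\bx\|^2\geq\|\bx^*-\tilde\bx\|^2+\|\by-\bx^*\|^2$ for all $\by\in\E$. Hence $\bw_N$ converges to the unique point of $\E$ nearest to $\tilde\bx$.

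Adding (\ref{eq:vi}) for $N$ at $\by=\bw_{N+1}$ and for $N+1$ at $\by=\bw_N$, and using contractivity, gives
\[
\|\bw_{N+1}-\bw_N\|\leq D\,\frac{\beta_N-\beta_{N+1}}{\beta_N}\leq\frac{D}{4N}.
\]
The squared Lipschitz constant of $\bx\mapsto\bx+\alpha_N\bF_N(\bx)$ is at most $1-2\alpha_N\beta_N+\alpha_N^2(L+1)^2$, which is at most $1-\alpha_N\beta_N$ for $N\geq(L+1)^8$. Moreover, $\bw_N=\proj_\X(\bw_N+\alpha_N\bF_N(\bw_N))$. By Theorem \ref{thm:reduction}(ii), for such $N$ the error $E_N=\|\bc_N-\bw_N\|$ satisfies
\[
E_{N+1}\leq\big(1-\tfrac12N^{-3/4}\big)E_N+\frac{M+D/4}{N}.
\]
Since $(N+1)^{-1/4}\geq N^{-1/4}-1/(4N)$, induction gives $E_N\leq AN^{-1/4}$ for any $A\geq4M+D$ large enough to cover the initial terms. Thus $\bc_N\to\bx^*$ and $\Gamma(\bc_N)=O(N^{-1/4})$. The conclusions of Theorem \ref{thm:main} follow as in its proof. Since $\|\bc_{N+1}-\bc_N\|=O(N^{-1/2})$, Theorem \ref{thm:reduction}(iii) gives $\Gamma(\bx(t))=O(N^{-1/4})$ during stage $N$.

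It remains to bound $T_N$. Let $s=\dist(\tilde\bx,\partial\X)$. Convexity gives $\dist(\bb_N,\partial\X)\geq s\varepsilon_N$, and then Proposition \ref{prop:invariance} and (\ref{eq:data}) give $\dist(\bx(T_N),\partial\X)\geq2s\varepsilon_N/3$. So $r_N\geq\min\{1,2s/9\}\varepsilon_N$ for $N\geq2$. In such a stage, the points of $\Q$ are at distance at least $r_N$ from $\partial\Delta$, so their coordinates are at least $r_N/\sqrt2$.

In Lemma \ref{lem:termination} we may use the same $R$ and $C=C_R$ for all stages, because $R_0$ is uniformly bounded. We may also take $\gamma=c_R(\delta r_N/\sqrt2)^\nu$, which is at least a constant times $N^{-\nu}$. Hence $\bar J=O(N^\nu)$ and $T_N=O(N^{2\nu+1})$. During stage $N$ we have $t\leq T_N$, so $N^{-1/4}=O(t^{-1/(8\nu+4)})$.
\end{proof}

\begin{rem}
The Smith, replicator, Brown--von Neumann--Nash, and best response dynamics have order $2$. In a population with mass $m$ and mean payoff $\bar p$, their values of $\bp^\top\bv$ are, respectively,
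\[
\sum_{i,j}x_i[p_j-p_i]_+^2,\qquad \sum_ix_i(p_i-\bar p)^2,\qquad m\sum_i[p_i-\bar p]_+^2,\qquad m\big(\max_ip_i-\bar p\big),
\]
and $m(\max_ip_i-\bar p)\geq(\max_ip_i-\min_ip_i)\min_ix_i$. The resulting exponent $1/20$ is not optimized, but it does not depend on $d$.
\end{rem}

\section{Examples and limitations}
\label{sec:examples}
The proposed mechanism differs from the dual population of \cite{mqo2020} in three ways. Its gains are unbounded, its transient tolls are not only constraint prices, and in general games it searches. Each of the following examples explains one of these differences.

\subsection{A constrained two-strategy game}
Let $x\in[0,1]$ be the share of the first of two strategies, with $x(0)=1/4$ and the constraint $x\leq1/2$. Let $\psi=f_1-f_2$, and let $\tau$ be the toll difference. The Smith dynamics are
\[
\dot x=(1-x)[\psi(x)-\tau]_+-x[\tau-\psi(x)]_+ .
\]
If $\psi>0$, the only generalized Nash equilibrium is $x=1/2$. Consider mechanisms
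\begin{equation}\label{eq:pdm}
\dot\xi=G(\xi,x),\qquad \tau=H(\xi,x),
\end{equation}
where $G$ and $H$ are continuous and $\xi$ remains in a fixed compact subset of a Euclidean space. The dual dynamics of \cite{mqo2020} have this form for every dual mass and every dual protocol.

\begin{prop}
For every mechanism (\ref{eq:pdm}) there is a Lipschitz function $\psi:[0,1]\to[1,3]$ for which some solution violates the constraint or does not converge to $1/2$.
\end{prop}
\begin{proof}
The speeds $\dot x$ and $\dot\xi$ are bounded uniformly over such $\psi$. So $\tau(\cdot)$ has a modulus of continuity that depends neither on $\psi$ nor on the solution. Choose $T\in(0,1)$ such that $\tau$ changes by at most $1$ in time $T$.

Take $\psi\equiv1$ and suppose that a solution converges to $1/2$. Its running maximum is Lipschitz and crosses the interval $(1/2-T/8,1/2)$. Hence the running maximum has a positive derivative at some time $t_0$ at which its value $c$ lies in that interval. Then $x(t_0)=c$, $\dot x(t_0)>0$, and $x\leq c$ on $[0,t_0]$. In particular, $\zeta:=(1-\tau(t_0))/2>0$.

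Choose $T'\in(0,T/4]$ such that $\tau$ changes by at most $\zeta$ in time $T'$, and let $w=\min\{\zeta T'/2,1/4\}$. Now let $\psi$ equal $1$ on $[0,c]$ and $3$ on $[c+w,1]$, and be affine in between. On $[0,t_0]$, the previous solution is also a solution for this game. Extend it, and suppose that it respects the constraint. On $[t_0,t_0+T']$ we have $\dot x\geq\zeta/2$, so $x(t_0+T')\geq c+w$. From then until $t_0+T$ we have $\tau\leq2$, so $x$ keeps increasing with $\dot x\geq1/2$. Thus $x(t_0+T)\geq c+3T/8>1/2$, a contradiction.
\end{proof}

\subsection{Rock-Paper-Scissors with constraints}
Tolls of the form $\sum_k\mu_k(t)\nabla g_k(\bx(t))$ do not suffice, even in contractive games. Let a first population of unit mass play zero-sum Rock-Paper-Scissors under the replicator dynamics. Let the constraints involve only a second population, which has constant payoffs. Whatever the prices $\mu_k(t)$ are, the first population pays no toll and $x_1x_2x_3$ is conserved. Its state therefore approaches the equilibrium $(1/3,1/3,1/3)$ only if it starts there. Theorems \ref{thm:main} and \ref{thm:contractive} both apply to this game.

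\subsection{Games with many populations}
The dimension-free exponent of Theorem \ref{thm:contractive} cannot be extended to general games by any mechanism. We use the following result of Hirsch, Papadimitriou, and Vavasis \cite{hirsch1989}. For each $d\geq3$ there is $L_0$ with this property: a deterministic algorithm that accesses an $L_0$-Lipschitz map $\Phi:[0,1]^d\to[0,1]^d$ only through evaluations needs, in the worst case, at least a constant times $\varepsilon^{-(d-2)}$ evaluations to find $\bx$ with $\|\Phi(\bx)-\bx\|\leq\varepsilon$, as $\varepsilon\to0$.

Consider $d\geq4$ populations of unit mass with two strategies each, and no constraints. Identify the state with a point of $[0,1]^d$, and fix the initial state. Let the players use the pairwise comparison protocol $\min\{1,[\,\cdot\,]_+\}$, which has order $2$.

\begin{prop}
There are $L$ and $B$, depending only on $d$, with the following property. Suppose that, under some deterministic mechanism and in every game with constants $L$ and $B$, all solutions extend to $[0,\infty)$ and satisfy $\Gamma(\bx(t))\leq At^{-\alpha}$ for $t\geq1$, with fixed $A,\alpha>0$. Then $\alpha\leq2/(d-3)$.
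\end{prop}
\begin{proof}
Implied constants may depend on $d$. Given $\Phi$ as above, let $\tilde\Phi$ be its multilinear interpolation on the grid of mesh $\varepsilon$, where $1/\varepsilon$ is an integer. Then $\tilde\Phi$ is an $O(1)$-Lipschitz self-map of the cube, and $\|\tilde\Phi-\Phi\|=O(\varepsilon)$. Take the game whose vector of payoff differences is $\tilde\Phi(\bx)-\bx$. Choosing $\by=\tilde\Phi(\bx)$ in the definition of the gap gives $\Gamma(\bx)\geq\|\tilde\Phi(\bx)-\bx\|^2$.

Each coordinate of the state has speed at most $1$. Hence a solution can be continued for a time $\varepsilon$ using the values of $\Phi$ at only $O(1)$ grid points near the current state. Continuing until $t=(A/\varepsilon^2)^{1/\alpha}$ takes $O(t/\varepsilon)$ evaluations and produces a point with $\|\Phi(\bx)-\bx\|=O(\varepsilon)$. Letting $\varepsilon\to0$, the lower bound above forces $2/\alpha+1\geq d-2$.
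\end{proof}

\section{Concluding remarks}
\label{sec:conclusion}
We have shown that positive correlation is enough for a regulator to enforce convex constraints at all times and to lead a population to a generalized Nash equilibrium. The game needs no potential, no contractivity, and no genericity, and the regulator needs to know neither the game nor the learning rule. In the limit, the strategies in use pay only the prices of the constraints.

The results concern the deterministic mean dynamics and interior initial states. They establish convergence rather than Lyapunov stability, and they rely on exact observation of the state. Natural next steps are to determine the accuracy attainable with noisy observations or finitely many players, to treat perturbed rules such as logit choice, which are not positively correlated, and to find the best exponent in Theorem \ref{thm:contractive}.

\end{document}
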